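# The Power and Limits of Greedy Strategies for 1-Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Several fast approximations of optimal transport (OT) embed a vocabulary once and then match each pair of documents greedily in the embedding. Tree embeddings give logarithmic guarantees, and it has been suggested that other embeddings could do better. We study all embeddings at once. We first show that every OT problem reduces, up to an arbitrarily small error, to one greedy matching. If each word is split into $O(\Phi^2/\varepsilon^2)$ copies, where $\Phi$ is the aspect ratio, then greedy matching on an explicit deterministic embedding is a $(1+\varepsilon)$-approximation for all pairs of documents. Next, we prove that splitting is necessary. On some vocabularies, every embedding that keeps words whole, even a randomized one, loses a factor $\Omega(\log s/\log\log s)$ on documents with $s$ words. Finally, we show that any constant ratio requires $\Phi^{\Omega(1)}$ copies, and that the number of copies needed for ratio $1+\varepsilon$ is $(\Phi/\varepsilon)^{\Theta(1)}$.

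## 1 INTRODUCTION

Optimal transport compares two distributions through the cheapest way of moving one onto the other. In document retrieval, the distributions are bags of at most $s$ words from a large vocabulary, and one query is compared with many documents (Kusner et al., 2015). This setting favors methods that prepare the vocabulary in advance and then apply a very simple rule to each pair of documents.

The simplest rule is greedy matching, which repeatedly ships as much mass as possible between the two closest available words. Its worst-case ratio is $\Theta(s^{\log_2(3/2)})$ for uniform weights (Reingold and Tarjan, 1981). Flowtree (Backurs et al., 2020) computes its matching in a random tree and prices it with the true distance. Its ratio is $\tilde O(\log s)$ for uniform documents in $\ell_1$ (Chen et al., 2022).

Houry et al. (2024) showed that OT on a tree can be solved by greedy matching, and even by greedy matching on a line. They attributed the accuracy of Flowtree mainly to greediness, and they proposed to look for embeddings on which greedy matching behaves better than on trees. This raises a basic question: **is there an embedding on which greedy matching is nearly optimal for all documents?** Lower bounds on the distortion of tree embeddings (Bartal, 1996) do not answer it. The host space is now arbitrary, and only the order of its distances matters.

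We show that for general vocabularies the answer depends on whether a word may be split into several copies. Our contributions are the following:

- We reduce OT with any bounded cost to one pass of greedy matching. With $M$ copies per word, the additive error is at most $3/\sqrt M$ times the range of the cost, whatever the support size. For $W_1$, this gives a $(1+\varepsilon)$-approximation from a fixed metric embedding (Theorem 1).
- Without splitting, we prove a lower bound of $\Omega(\log s/\log\log s)$ for every randomized ordering of the pairs of words (Theorem 2). To our knowledge, no unbounded lower bound was known for this class.
- We prove lower bounds for any number of copies (Theorems 3 and 4). They determine, up to a polynomial, how many copies greedy matching needs (Corollary 1).

These results concern what greedy matching can achieve. They do not give a faster OT solver, and the hard vocabularies are graph metrics rather than Euclidean point sets.

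## 2 BACKGROUND

A *vocabulary* is a finite metric space $(\mathcal X,d)$. Its *aspect ratio* $\Phi$ is its diameter divided by its smallest positive distance. A *document* is a probability measure on $\mathcal X$. We write $[M]=\{1,\dots,M\}$ and $TV(\mu,\nu)=\frac12\|\mu-\nu\|_1$.

**Definition 1** (Optimal transport). *For a cost matrix $C$ and probability vectors $\mu,\nu$, let $L_C(\mu,\nu)=\min_\Pi\langle C,\Pi\rangle$, where $\Pi$ ranges over the nonnegative matrices with marginals $\mu$ and $\nu$. When $C=d$, this is the 1-Wasserstein distance $W(\mu,\nu)$.*

### 2.1 Greedy Schemes

Greedy matching sees an embedding only through the order in which it examines pairs. We therefore allow every order.

**Definition 2** (Greedy scheme). *A greedy scheme with $M$ copies on $\mathcal X$ consists of:*

1. *for each word $x$, a probability vector $p_x$ on $[M]$, which splits $x$ into atoms $(x,1),\dots,(x,M)$;*
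2. *a total order on the ordered pairs of atoms.*

*Both may be random and may depend on the vocabulary and on $s$, but not on the documents. Let $\tilde\Pi$ be the output of Algorithm 1 and let $\tilde W=\langle d,\tilde\Pi\rangle$. The ratio of the scheme at size $s$ is the least $\alpha$ such that $\mathbb E\,\tilde W(\mu,\nu)\le\alpha W(\mu,\nu)$ for all documents with at most $s$ words each.*

```
Algorithm 1: Greedy transport under a scheme.

input : documents μ, ν.
output: a transport plan Π̃ from μ to ν.

Π̃ = 0
supply(x,i) = p_x(i) μ(x) and demand(x,i) = p_x(i) ν(x) for all atoms
for each pair ((x,i),(y,j)) in the order of the scheme do
    u = min(supply(x,i), demand(y,j))
    Π̃(x,y) = Π̃(x,y) + u
    subtract u from supply(x,i) and from demand(y,j)
return Π̃
```

The case $M=1$ contains greedy matching on any random embedding into any metric space, with ties broken by a fixed rule. In particular, it contains plain greedy matching, Flowtree, and the untruncated tree and sliced greedy matchings of Houry et al. (2024). It also contains the plan behind Projected Wasserstein distances (Rowland et al., 2019), which results from sorting the pairs by $f(x)+f(y)$ for a projection $f$.

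### 2.2 Earlier Guarantees

A deterministic scheme with one copy that is always exact is a *Monge sequence*. Hoffman (1963) characterized these sequences, and Alon et al. (1989) showed how to find one when it exists. General schemes are their approximate counterpart, in the spirit of the fixed-priority algorithms of Borodin et al. (2003).

Tree metrics admit an exact scheme (Houry et al., 2024, Propositions 1–3). Combined with the embeddings of Fakcharoenphol et al. (2004), this gives ratio $O(\log|\mathcal X|)$ on every vocabulary. For plain greedy matching, Houry et al. (2024, Proposition A) proved the additive bound
$$\tilde W\le\tfrac12\big(W+\operatorname{diam}(\mathcal X)\cdot TV\big).$$
Ottolini and Steinerberger (2025) analyzed the same algorithm for strongly concave costs.

The closest general lower bound that we know is the $\Omega(\log s)$ bound of Anari et al. (2023) for ordinal matching. Their algorithms see the preferences within an instance but not the metric. A greedy scheme sees the metric but not the instance.

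## 3 OPTIMAL TRANSPORT AS GREEDY MATCHING

We attach $M$ pendant edges of increasing lengths to each word, and we spread the mass of the word evenly over their tips.

**Definition 3** (Pendant embedding). *The pendant embedding sends a word $x$ to the uniform distribution on $\{x\}\times[M]$. The distance between two distinct points of $\mathcal X\times[M]$ is*
$$\rho\big((x,i),(y,j)\big)=d(x,y)+(i+j)\,\frac{\operatorname{diam}(\mathcal X)}{\sqrt M}.$$

For documents with disjoint supports, the pendant edges add the same amount to the cost of every plan. They leave the OT problem unchanged, but they change the behavior of greedy matching.

**Theorem 1.** *Let $M\ge1$, and break ties arbitrarily.*

*(a) Let $C$ be any cost matrix with entries in $[0,1]$. Split each point into $M$ equal atoms, and order the pairs by increasing $i+j+\sqrt M\,C_{x,y}$. Then, for all probability vectors $\mu,\nu$,*
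$$\langle C,\tilde\Pi\rangle\le L_C(\mu,\nu)+\frac3{\sqrt M}.$$

*(b) On any vocabulary, greedy matching by increasing $\rho$ in the pendant embedding satisfies, for all documents $\mu,\nu$,*
$$\tilde W(\mu,\nu)\le W(\mu,\nu)+\frac{3\operatorname{diam}(\mathcal X)}{\sqrt M}\,TV(\mu,\nu)\le\Big(1+\frac{3\Phi}{\sqrt M}\Big)W(\mu,\nu).$$

The atoms of a word are used from the shortest pendant edge to the longest. A word that is consumed faster than the others therefore becomes less attractive, and the index of its first available atom acts as a dual variable. All proofs are given in Appendix A.

Rising prices are the mechanism of the auction algorithm (Bertsekas, 1988) and of the push-relabel method of Lahn et al. (2022). Both methods revise earlier matches, whereas Algorithm 1 never undoes a shipment. Our analysis is closest to the drift-plus-penalty method for queues (Neely, 2010). The new point is that the prices can be built into one static embedding that serves all documents.

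**Remark.** Suppose that $\sqrt M$ is an integer, and round $C$ up to multiples of $1/\sqrt M$, which adds at most $1/\sqrt M$ to the error. The sorting keys then take $O(M)$ integer values, and each value can be processed in one scan of the cost matrix. Additive error $\varepsilon$ thus takes $O(s^2/\varepsilon^2)$ operations. The algorithm of Lahn et al. (2019) has a better dependence on $\varepsilon$.

## 4 LIMITS OF GREEDY MATCHING ON ARBITRARY EMBEDDINGS

Our hard vocabularies come from expander graphs of large girth, and the documents lie along a random geodesic. Each instance is therefore an OT problem on a line, which a left-to-right sweep solves exactly. A scheme cannot prepare this sweep, because it does not know which geodesic will be used or how to orient it. Hiding global structure in a graph of large girth is a classical device in distributed computing (Linial, 1992).

### 4.1 One Copy per Word

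**Theorem 2.** *There is a constant $c>0$ with the following property. For every sufficiently large $s$, there is a vocabulary of aspect ratio at most $s$ on which every greedy scheme with one copy has ratio at least*
$$c\,\frac{\log s}{\log\log s}$$
*at size $s$. The bound already holds for documents with uniform weights.*

In the proof, sources and targets alternate along the geodesic. A cheap matching must make the same choice almost everywhere: either the sources go left, or they go right. We define a parity that records this choice on a window, and we show that it is essentially determined by the surroundings of the window. By reflection symmetry, distant windows then disagree about half of the time. These disagreements have a cost at every length scale.

A related parity obstruction appears in Holroyd et al. (2009, Theorem 3), who proved that one-color factor matchings of a Poisson process on the line have infinite mean length. Here locality is not assumed. We derive it, with polynomial bounds, from the stability of greedy matching.

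**Remark.** On these instances the bound is tight up to the factor $\log\log s$. Give the edges of the graph independent uniform labels, and rank each pair by the largest label on its geodesic. On a path with $n$ points, greedy matching then merges neighboring intervals in random order, and each interval holds at most one unmatched point. A merge costs at most the length of the merged interval. These lengths sum to $O(n\log n)$ in expectation, while the optimum is $n/2$.

### 4.2 Several Copies per Word

Splitting removes the parity obstruction, since a source can send half of its mass each way. A second obstruction remains: with few copies, short shipments cannot relay mass over a long distance.

**Theorem 3.** *Let $k,M\ge1$ and $s\ge(16kM)^{17^k}$ be integers. There is a vocabulary of aspect ratio at most $s$ on which every greedy scheme with $M$ copies has ratio at least $\sqrt k/3$ at size $s$.*

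The instance superposes independent random flows at $k$ scales, as in the lower bounds of Ajtai et al. (1984) and Peserico and Scquizzato (2021). The optimal plan benefits from cancellations between scales, whereas a greedy scheme pays for each scale separately. The same obstruction limits the accuracy when the aspect ratio is bounded.

**Theorem 4.** *For every $M\ge1$, there is a vocabulary of aspect ratio $2$ on which every greedy scheme with $M$ copies has ratio at least $1+1/(3000M^4)$ at size $1025M^4$.*

**Corollary 1.** *Let $M^*(\Phi,\alpha)$ be the least $M$ such that every vocabulary of aspect ratio at most $\Phi$ admits, at every size, a scheme with $M$ copies and ratio at most $\alpha$. There is a constant $c>0$ such that, for all $\Phi\ge2$ and $0<\varepsilon\le1$,*
$$c\,(\Phi/\varepsilon)^{c}\le M^*(\Phi,1+\varepsilon)\le\lceil 9\Phi^2/\varepsilon^2\rceil .$$
*Moreover, $M^*(\Phi,\alpha)=\Phi^{\Theta(1)}$ as $\Phi\to\infty$, for every fixed $\alpha>1$.*

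## 5 CONCLUSION

Greedy matching on a fixed embedding can approximate every Wasserstein distance to any accuracy, provided that words are split into polynomially many copies. On general vocabularies, this much splitting is needed even for a constant ratio. Without splitting, no embedding avoids a nearly logarithmic loss.

Several questions remain open. The exponents in Corollary 1 are far apart, and our hard vocabularies are at least exponentially large in $s$. The lower bounds hold for the $\ell_\infty$ ground cost, since every finite metric embeds isometrically in $\ell_\infty$. We have not proved them for $\ell_1$ or Euclidean vocabularies.

## A PROOFS

### A.1 Approximation Bound for the Pendant Embedding

*Proof of Theorem 1.* **(a)** Discard the points of zero mass and put $L=\sqrt M$. Call $i+j+LC_{x,y}$ the *priority* of a pair. An atom is *alive* while it has mass left. Every processed pair has an endpoint that is no longer alive, so the following holds.

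> (G) During a shipment of priority $t$, every pair of alive atoms has priority at least $t$.

In particular, the atoms of each word are consumed in increasing order of index.

Perform each shipment continuously, and parametrize the run by the total mass $m\in[0,1]$ shipped so far. We ignore the finitely many values of $m$ at which the shipment changes. Let $((x_0,i_0),(y_0,j_0))$ be the current pair and let $t(m)$ be its priority. Let $a_x$ and $b_y$ be the fractions of $\mu(x)$ and $\nu(y)$ already shipped. Then
$$\sum_x\mu(x)a_x=\sum_y\nu(y)b_y=m.$$
If $a_x<1$, the first alive atom of $x$ has index $i_x\le Ma_x+1$. Similarly, $j_y\le Mb_y+1$ if $b_y<1$.

Let $m_0$ be the first moment at which some word is exhausted. We claim that, for all $x,y$,
$$t(m)\le M(a_x+b_y)+2+LC_{x,y}+L\,\mathbf 1_{m>m_0}.\tag{1}$$

- If neither word is exhausted, apply (G) to $(x,i_x)$ and $(y,j_y)$.
- If only $x$ is exhausted, then $a_x=1$ and $m>m_0$. Applying (G) to $(x_0,i_0)$ and $(y,j_y)$ gives $t(m)\le M+Mb_y+1+L$. The case where only $y$ is exhausted is symmetric.
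- If both are exhausted, use $t(m)\le2M+L$.

Averaging (1) over an optimal plan gives
$$t(m)\le2Mm+2+L\cdot L_C(\mu,\nu)+L\,\mathbf 1_{m>m_0}.\tag{2}$$

Next we bound $1-m_0$. By symmetry, suppose that a source word is exhausted at $m_0$. Just before that moment, $i_0=M$ and no word is exhausted. Applying (G) to $(x,i_x)$ and $(y_0,j_0)$ gives $i_x\ge M-L$ for every $x$. Hence $a_x\ge1-(L+1)/M$ for every $x$, and so $1-m_0\le(L+1)/M$.

Finally, every atom is shipped in full, and the mean index on each side is $(M+1)/2$. Therefore
$$\int_0^1t(m)\,dm=M+1+L\langle C,\tilde\Pi\rangle .$$
Comparing this with the integral of (2), we obtain
$$\langle C,\tilde\Pi\rangle\le L_C(\mu,\nu)+\frac1L+\frac{L+1}M\le L_C(\mu,\nu)+\frac3{\sqrt M}.$$

**(b)** Greedy matching first processes the pairs at $\rho$-distance zero. This costs nothing, and it leaves $(\mu-\nu)_+$ and $(\mu-\nu)_-$, each split evenly. If $\mu=\nu$, we are done. Otherwise these two measures have disjoint supports and mass $TV(\mu,\nu)$. Their optimal transport cost is $W(\mu,\nu)$, because $W$ depends only on $\mu-\nu$.

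On their atoms, $\rho$ is proportional to the priority in (a) for $C=d/\operatorname{diam}(\mathcal X)$. Rescaling (a) gives the first inequality. The second follows from $W(\mu,\nu)\ge TV(\mu,\nu)\operatorname{diam}(\mathcal X)/\Phi$. □

### A.2 Greedy Matching along a Random Geodesic

We begin with a standard stability property. Versions of it underlie the hybrid arguments of Gupta and Lewi (2012) and Balkanski et al. (2022).

**Lemma 1.** *Run the loop of Algorithm 1, with the same order, on two vectors of supplies and demands, not necessarily balanced. The $\ell_1$ distance between the two vectors never increases.*

*Proof.* A step replaces a supply $a$ and a demand $b$ by $(a-b)_+$ and $(a-b)_-$. For two inputs,
$$|(a-b)_+-(a'-b')_+|+|(a-b)_--(a'-b')_-|=|(a-b)-(a'-b')|\le|a-a'|+|b-b'|.\qquad\square$$

We use the following theorem of Lubotzky et al. (1988). For every prime $p\equiv1\pmod4$, there are connected, non-bipartite, $(p+1)$-regular graphs of arbitrarily large girth whose adjacency eigenvalues, other than $p+1$, have modulus at most $2\sqrt p$.

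Given $s$ and a small $\theta>0$, fix such a graph $G$ with girth greater than $2s$ and $2\sqrt p/(p+1)\le\theta$. The vocabulary is its vertex set. The metric is $\min(d_G,s)$ for Theorems 2 and 3, and $\min(d_G,2)$ for Theorem 4. Below, $o(1)$ denotes a quantity that tends to zero with $\theta$, uniformly over the schemes under consideration, when $s,M,k$ are fixed. Each theorem follows by taking $\theta$ small enough.

Call the integers *sites* and the elements of $\mathbb Z+\frac12$ *gaps*. From now on, $y$ denotes a site and $x$ a gap. A pair of sites $y,y'$ has *length* $|y-y'|$, and it *crosses* the gaps between them.

Let $(v_y)_{y\in\mathbb Z}$ be the stationary simple random walk on $G$. Given a deterministic scheme, split site $y$ into atoms according to $p_{v_y}$. For $y\ne y'$, define the *priority* of $((y,i),(y',j))$ as the integer rank of $((v_y,i),(v_{y'},j))$ in the scheme, plus an independent uniform variable in $(0,1)$.

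**Lemma 2.** *The following properties hold.*

1. *Each priority has a continuous distribution, and the priorities are almost surely distinct. Their joint law is invariant under $y\mapsto y+1$ and under $y\mapsto-y$.*
2. *If events $E,E'$ are determined by the priorities inside two disjoint intervals of sites, then $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le\theta$.*
3. *With probability at least $1-s\theta$, we have $d_G(v_y,v_{y'})=|y-y'|$ for all $0\le y,y'\le s$.*

*Proof.* Item 1 follows from the added uniform variables and from the stationarity and reversibility of the walk.

For item 2, let $a<b$ be the facing endpoints of the intervals of $E$ and $E'$. Put $f(v)=\mathbb P(E\mid v_a=v)-\mathbb P(E)$, and define $f'$ likewise from $E'$ and $v_b$. By the Markov property, the covariance equals $\langle f,P^{b-a}f'\rangle$. Here $P$ is the transition matrix, and the inner product uses the uniform probability measure. On functions of mean zero, $P$ has norm at most $\theta$.

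For item 3, each step backtracks with probability $1/(p+1)\le\theta$. A non-backtracking walk of length at most $s$ is a geodesic, because the girth exceeds $2s$. □

A *charge* is a function $\sigma$ on the sites $0,\dots,s$ with sum zero, extended by zero elsewhere. Its *flow* is $w(x)=\sum_{y<x}\sigma(y)$. The *run on $\sigma$* is greedy matching with supplies $\sigma_+$ and demands $\sigma_-$, in increasing order of priority. Let $\Lambda$ be the sum of mass times length over its shipments.

Our charges will be bounded and independent of the walk and of the scheme. On the event in Lemma 2(3), the run on $\sigma$ is, up to normalization, the run of the scheme on two documents with at most $s$ words. For the metric $\min(d_G,s)$, its cost is $\Lambda$ and the optimal cost is $\|w\|_1$. The complementary event contributes $o(1)$ to $\mathbb E\Lambda$. By averaging, a randomized scheme of ratio $\alpha$ therefore has a deterministic realization with
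$$\mathbb E\Lambda\le\alpha\,\mathbb E\|w\|_1+o(1).\tag{3}$$
In the proofs of Theorems 2 and 3, we fix such a realization.

### A.3 Lower Bound for One Copy

*Proof of Theorem 2.* Let $n=4\lfloor s/4\rfloor$ and $\sigma(y)=(-1)^y$ for $1\le y\le n$. Then $\|w\|_1=n/2$, and the run on $\sigma$ produces a perfect matching. We call it the *full run*.

We may assume that $\alpha\le s$. Put $A=\lceil\alpha\rceil$, so that $\mathbb E\Lambda\le An$ by (3). Set
$$T=2400A^2,\qquad\delta=A/T,\qquad K=4T^2,\qquad B=4K+1.$$

**Step 1: periods and labels.** The expected total length of the matched pairs of priority at most $t$ is continuous in $t$. We can therefore cut the priority axis into $T$ deterministic intervals, called *periods*, each of which contributes at most $\delta n$ to $\mathbb E\Lambda$.

Label each site $y\in[n]$ by the period $\kappa(y)\in[T]$ in which it is matched. For an interval $I\subset[n]$, define $\kappa^I$ in the same way from greedy matching on the sites of $I$ alone, giving the label $T$ to sites that stay unmatched. Let $D_I$ be the number of matched pairs of the full run with exactly one endpoint in $I$. We claim that
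$$\#\{y\in I:\kappa(y)\ne\kappa^I(y)\}\le TD_I.\tag{4}$$

Let $I_0$ be the set of sites of $I$ whose partner in the full run lies in $I$. By induction along the order, greedy matching on $I_0$ alone selects exactly the pairs of the full run inside $I_0$. By Lemma 1, at each of the $T-1$ boundaries between periods, the unmatched sets of the runs on $I$ and on $I_0$ differ in at most $D_I$ sites. Thus the two labellings differ at no more than $(T-1)D_I$ sites of $I_0$. Adding the $D_I$ sites of $I\setminus I_0$ proves (4).

**Step 2: a potential over scales.** For a gap $x$ and a period $i$, let $a_i(x)\in\{0,1\}$ be the parity of the number of sites $y<x$ with label $i$. Each period matches an even number of sites, so $a_i$ vanishes outside $[1,n]$. If $a_i(x)=1$, then a pair matched in period $i$ crosses $x$. Hence
$$\mathbb E\sum_xa_i(x)\le\delta n.\tag{5}$$
Since every site has exactly one label, we also have
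$$\sum_ia_i(x)\equiv\lfloor x\rfloor\pmod2\qquad(1<x<n).\tag{6}$$

A *window* of length $\ell$ is a set $V$ of $\ell$ consecutive gaps. Its *inner sites* are the $\ell-1$ sites between these gaps. Write $\bar a_i(V)$ for the mean of $a_i$ on $V$, and define
$$F(\ell)=\mathbb E\sum_{i=1}^T\ \sum_{V:\,|V|=\ell}\bar a_i(V)^2 .$$
Then $F\ge0$, and $F(1)\le An$ by (5). We will prove that
$$F(\ell)-F(B\ell)\ge n/1600\qquad\text{whenever $\ell$ is odd and }B\ell\le n/2.\tag{7}$$

Fix such an $\ell$. For $u\in\mathbb Z$, let $V_{u,1},\dots,V_{u,B}$ be the consecutive windows of length $\ell$ that start at the gap $u+\frac12$. The formula for the variance of $B$ numbers gives
$$F(\ell)-F(B\ell)=\frac1{B^2}\,\mathbb E\sum_i\sum_{u\in\mathbb Z}\ \sum_{q<q'}\big(\bar a_i(V_{u,q})-\bar a_i(V_{u,q'})\big)^2.\tag{8}$$

Choose
$$u\in\{2,4,\dots,n/2\},\qquad q\in\{1,\dots,2K\},\qquad q'\in\{2K+1,\dots,4K\}$$
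uniformly, independently of each other and of the priorities. Put $V=V_{u,q}$ and $V'=V_{u,q'}$. Their inner sites lie, respectively, in the disjoint intervals
$$I=\{u+1,\dots,u+2K\ell-1\},\qquad I'=I+2K\ell .$$

A gap at a fixed offset from $u$ is uniform over $n/4$ distinct gaps. So at most $4A$ matched pairs cross it in expectation, and by (5) the expectation of $a_i$ there is at most $4\delta$. It follows that $\mathbb ED_I\le8A$ and $\mathbb E\bar a_i(V)\le4\delta$. By (4) and the random choice of $q$,
$$\mathbb P\big(\kappa\ne\kappa^I\text{ at some inner site of }V\big)\le\frac{8AT}{2K}=\delta.\tag{9}$$
The same bounds hold for $V'$ and $I'$.

**Step 3: the phase of a window.** Consider any labelling of the inner sites of a window of odd length. For each $i\in[T]$, exactly two $\{0,1\}$-valued functions on the window change value precisely at the sites labelled $i$, and they are complementary. Let $b_i$ be the one with mean less than $1/2$. Call the label $i$ *heavy* if this mean exceeds $1/4$.

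Exactly one $b_i$ changes at each inner site. Therefore
$$S=\lfloor x\rfloor+\sum_ib_i(x)\pmod2$$
does not depend on the gap $x$ in the window. We call $S$ the *phase* of the labelled window.

For the labelling $\kappa$, we have $b_i=a_i$ if $\bar a_i(V)<1/2$, and $b_i=1-a_i$ otherwise. By (6),
$$S(V,\kappa)\equiv\#\{i:\bar a_i(V)>1/2\}\pmod2.\tag{10}$$
If $i$ is heavy for $(V,\kappa)$, then $\bar a_i(V)>1/4$. By Markov's inequality, this has probability at most $16\delta$. By (9), the label $i$ is heavy for $(V,\kappa^I)$ with probability at most $17\delta$. The same holds for $(V',\kappa^{I'})$.

**Step 4: distant windows disagree.** Condition on $u$. By Lemma 2(1), the laws of $\kappa^I$ and $\kappa^{I'}$, viewed from $u$, do not depend on the even number $u$. So the bound $17\delta$ also holds conditionally.

Consider the reflection $y\mapsto2u+2K\ell-y$. It preserves $I$, the charge on $I$, and the law of the priorities. It exchanges $V_{u,q}$ with $V_{u,2K+1-q}$. It also changes the parity of $\lfloor x\rfloor$ for every gap $x$, and so it flips the phase. Hence $S(V,\kappa^I)$ is a fair bit. Likewise, $S(V',\kappa^{I'})$ is a fair bit.

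Apply Lemma 2(2) for fixed $q,q'$, and then average over these independent indices. The two phases differ with probability at least $\frac12-2\theta$. Some label is heavy for both $(V,\kappa^I)$ and $(V',\kappa^{I'})$ with probability at most
$$T\big((17\delta)^2+\theta\big)=\tfrac{289}{2400}+o(1).$$
We now return to the labelling $\kappa$ using (9). With probability at least
$$\tfrac12-\tfrac{289}{2400}-2\delta-o(1)\ge\tfrac14,$$
we have $S(V,\kappa)\ne S(V',\kappa)$, and no label is heavy in both windows.

On this event, (10) provides a label $i$ for which $\bar a_i(V)$ and $\bar a_i(V')$ lie on opposite sides of $1/2$. Since $i$ is not heavy in both windows, one of these values is at distance at least $1/4$ from $1/2$. Consequently,
$$\mathbb E\sum_i\big(\bar a_i(V)-\bar a_i(V')\big)^2\ge\frac1{64}.$$
There are $(n/4)(2K)^2$ choices of $(u,q,q')$, and $K/B\ge1/5$. So (8) gives $F(\ell)-F(B\ell)\ge n/(25\cdot64)$, which is (7).

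**Step 5: summing over scales.** Since $B$ is odd, we may sum (7) over $\ell=1,B,B^2,\dots$, as long as $B\ell\le n/2$. This yields
$$1600A\ge\lfloor\log_B(n/2)\rfloor .$$
As $B=O(A^4)$, we obtain $A\log(2A)=\Omega(\log s)$. Hence $\alpha\ge A/2=\Omega(\log s/\log\log s)$. □

### A.4 Lower Bounds for Several Copies

We construct a modified flow that almost ignores short shipments, yet responds to a change of charge almost as the true flow does. Whenever a short pair could ship across a gap, we read the flow at a nearby gap instead.

Fix integers $r,T\ge1$, and call a pair of atoms *short* if its length is at most $r$. Each gap is crossed by $M^2r(r+1)\le2M^2r^2$ ordered short pairs. By Lemma 2(1), we can cut the priority axis into $T$ deterministic periods such that, for every gap, each period contains in expectation at most $2M^2r^2/T$ of the priorities of these pairs.

A gap is *busy* in period $i$ if it is crossed by a short pair with priority in that period, whether or not the pair ships any mass. Define
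$$z_i(x)=\begin{cases}x+2r&\text{if $x$ is busy in period $i$ and $x+2r$ is not,}\\ x&\text{otherwise.}\end{cases}$$
These maps depend on the priorities but not on the charge.

For the run on a charge $\sigma$, let $J_i(x)$ be the net mass shipped across $x$ from left to right in period $i$. Then $w(x)=\sum_iJ_i(x)$. The *filtered flow* is
$$\hat w(x)=\sum_iJ_i(z_i(x)).$$

**Lemma 3.** *(a) For two charges $\sigma,\sigma'$, run with the same walk and priorities,*
$$\|(\hat w-w)-(\hat w'-w')\|_1\le4rT\,\|\sigma-\sigma'\|_1 .$$

*(b) Suppose that $|\sigma|\le H$. Let $g$ be a possibly random function with $|g|\le1$, supported on a fixed set of $n$ gaps. Write $\langle g,\hat w\rangle$ as a sum over shipments. The total contribution of the short shipments has expected absolute value at most*
$$4nHM^4r^5/T+o(1).$$
*A shipment of mass $m$ that crosses the set of gaps $Q$ contributes, in absolute value, at most*
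$$m\cdot\min\Big\{n,\ \ 2|Q|,\ \ 4r+\Big|\sum_{x\in Q}g(x)\Big|\Big\}.$$

*Proof.* (a) Let $\sigma_i(y)$ be the remaining supply minus the remaining demand at $y$ after period $i$, with $\sigma_0=\sigma$. Conservation of mass gives
$$J_i(x+2r)-J_i(x)=\sum_{x<y<x+2r}\big(\sigma_{i-1}(y)-\sigma_i(y)\big).$$
The difference $\hat w(x)-w(x)$ is the sum of these quantities over the periods with $z_i(x)\ne x$. This set of periods is the same for both charges. Each site lies between $x$ and $x+2r$ for exactly $2r$ gaps $x$. Moreover, $\|\sigma_i-\sigma_i'\|_1\le\|\sigma-\sigma'\|_1$ by Lemma 1. Summing over $x$ and $i$ proves (a).

(b) A shipment of mass $m$ in period $i$ contributes $\pm m\sum_{x\in Q'}g(x)$, where $Q'=\{x:z_i(x)\in Q\}$. We have
$$Q\cap(Q-2r)\subset Q'\subset Q\cup(Q-2r).$$
So $|Q'|\le2|Q|$, and $Q'$ differs from the interval $Q$ in at most $4r$ gaps. This proves the last bound.

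Call $x$ *bad* if $x$ and $x+2r$ are both busy in some common period. The short pairs that cross these two gaps lie in disjoint intervals of sites. By Lemma 2(2),
$$\mathbb P(x\text{ is bad})\le T\big((2M^2r^2/T)^2+\theta\big)=4M^4r^4/T+o(1).$$
If a short shipment of period $i$ crosses $z_i(x)$, then the definition of $z_i$ forces $z_i(x)=x$ and $x$ to be bad. Every short shipment across $x$ has an endpoint among the $r$ sites to the left of $x$, so these shipments have total mass at most $rH$. Summing over the $n$ gaps proves the first bound. □

*Proof of Theorem 3.* Let $r_1$ be the least power of two that is at least $\max(16,k,M)$, and put
$$r_{j+1}=r_j^{17},\qquad\lambda_j=r_j^{15},\qquad n=\lambda_k .$$
Since $r_1\le16kM$, we have $n\le s$.

For each $j\le k$, divide the $n$ gaps between the sites $0$ and $n$ into blocks of length $\lambda_j$. Give each block an independent fair sign $\xi$. Let $g_j$ equal $\xi$ on the first half of the block and $-\xi$ on the second half. Let $w=\sum_{j\le k}g_j$, extended by zero, and let $\sigma(y)=w(y+\frac12)-w(y-\frac12)$. Then $\sigma$ is a charge with flow $w$, and
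$$|\sigma|\le2k,\qquad\mathbb E\|w\|_1\le n\sqrt k,\qquad\mathbb E\langle g_j,w\rangle=n .$$

Let $\Lambda_j$ be the part of $\Lambda$ due to shipments with length in $(r_j,r_{j+1}]$. Fix $j$, and define the filtered flow with $r=r_j$ and $T=r^{12}$.

Flipping the sign of one block of $g_j$ changes $\sigma$ by $8$ in $\ell_1$ norm. Condition on everything except this sign. By Lemma 3(a), the block contributes at most $\frac12\cdot4rT\cdot8=16rT$, in absolute value, to $\mathbb E\langle g_j,\hat w-w\rangle$. There are $n/\lambda_j$ blocks, so
$$\mathbb E\langle g_j,\hat w\rangle\ge n-16n/r^2.\tag{11}$$

We now bound the same quantity from above, using Lemma 3(b).

- Since $k,M\le r$, the shipments of length at most $r$ contribute at most $8n/r^2+o(1)$.
- The shipments with length in $(r_j,r_{j+1}]$ contribute at most $2\,\mathbb E\Lambda_j$.
- The longer shipments have total mass at most $\Lambda/r^{17}$. The sum of $g_j$ over any interval has absolute value at most $\lambda_j$, and $4r+\lambda_j\le2r^{15}$. So they contribute at most $2\,\mathbb E\Lambda/r^2$.

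Together with (11), this gives
$$n\big(1-24r_j^{-2}\big)\le2\,\mathbb E\Lambda_j+2r_j^{-2}\,\mathbb E\Lambda+o(1).$$
Sum over $j$, using $r_j\ge16$, $\sum_jr_j^{-2}\le1/128$ and $\sum_j\Lambda_j\le\Lambda$. We obtain $\mathbb E\Lambda\ge0.44\,kn-o(1)$. By (3), $\alpha\ge0.44\sqrt k-o(1)\ge\sqrt k/3$. □

*Proof of Theorem 4.* Put $T=32M^4$ and $n=s=32T+1$, so that $n\le1025M^4$. Let $\sigma(y)=(-1)^y$ for $0\le y\le n$, and obtain $\sigma'$ by deleting the two end sites. Then $\|\sigma-\sigma'\|_1=2$, and $w-w'=1$ on all $n$ gaps between $0$ and $n$.

Consider the metric $\min(d_G,2)$ and the event in Lemma 2(3). The cost of a plan is its total mass plus the mass of its shipments of length greater than $1$. The optimal costs for $\sigma$ and $\sigma'$ equal their total masses, $(n+1)/2$ and $(n-1)/2$. A scheme of ratio $1+\varepsilon$ therefore has a deterministic realization in which the two runs together ship an expected mass of at most $\varepsilon n+o(1)$ over lengths greater than $1$.

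Apply Lemma 3 with $r=H=1$, and with $g=1$ on the $n$ gaps. This gives
$$n=\langle g,w-w'\rangle\le8T+\mathbb E\langle g,\hat w-\hat w'\rangle\le8T+\frac{8M^4n}{T}+\varepsilon n^2+o(1).$$
Each of the first two terms on the right is at most $n/4$. Hence $\varepsilon\ge1/(2n)-o(1)\ge1/(3000M^4)$. □

*Proof of Corollary 1.* Theorem 1(b) gives $M^*(\Phi,\alpha)\le\lceil9\Phi^2/(\alpha-1)^2\rceil$.

Let $k=\lfloor9\alpha^2\rfloor+1$, so that $\sqrt k/3>\alpha$. Theorem 3 with $s=\lfloor\Phi\rfloor$ gives
$$M^*(\Phi,\alpha)>\frac{\lfloor\Phi\rfloor^{17^{-k}}}{16k}.$$
This proves the claim for fixed $\alpha$.

For $\varepsilon\le1$, the case $\alpha=2$ bounds $M^*(\Phi,1+\varepsilon)$ from below by a constant times a fixed power of $\Phi$. Theorem 4 gives $M^*(\Phi,1+\varepsilon)\ge(3000\varepsilon)^{-1/4}$. The geometric mean of these two bounds is at least $c(\Phi/\varepsilon)^c$ for an absolute constant $c>0$. □
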